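# Optimal block-encoding of high-frequency analytic kernels using hierarchical matrices and wave packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Kiani and Lloyd block-encode $N\times N$ matrices of kernels $\|x-y\|^{-p}G(x,y)$ with polylogarithmically many gates. Their normalization factor depends only on the magnitudes of the entries, and it can exceed the operator norm by a power of $N$ when the kernel oscillates. We remove this loss for two families of analytic kernels on near-uniform nodes, at all frequencies that leave at least a constant number of nodes per wavelength. The first family has phases whose mixed Hessian is uniformly of constant rank. The second consists of Helmholtz-type kernels with $p\ge d/2$ on piecewise analytic $d$-dimensional hypersurfaces, with no curvature assumption. In both cases $\operatorname{polylog}(N/\varepsilon)$ gates give a normalization within a polylogarithmic factor of the operator norm, and within a constant factor if the norm is known up to a constant. The associated quantum linear systems can be solved in time $\kappa\operatorname{polylog}(N\kappa/\varepsilon)$. Some regularity is necessary: if $G$ is only bounded, an optimal block-encoding can require $\Omega(N^{1/4})$ entry queries.

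## 1 Introduction

Quantum linear systems algorithms, which began with [2], now usually access a matrix $A$ through a unitary that contains $A/\alpha$ as a block [3]. The best solver uses this unitary $O(\kappa\frac{\alpha}{\|A\|}\log\frac1\varepsilon)$ times, where $\kappa$ is the condition number and $\varepsilon$ the error [4]. For a dense matrix, the difficulty is to keep both the circuit and the ratio $\alpha/\|A\|$ small.

Nguyen, Kiani and Lloyd [1] achieved this for polynomially decaying kernels by means of the hierarchical matrix splitting. Their main result [1, Lemma 4.3] asserts $\alpha=\Theta(\|\mathbf K\|)$ for the kernel $\|x-y\|^{-p}G(x,y)$ with any bounded $G$, and oscillatory Green's functions are among the intended examples [1, Remark 4.2]. Their lower bound on $\|\mathbf K\|$ comes from the all-ones vector. It is valid when $G$ is positive and bounded below, but fails in the presence of cancellation. For $e^{i\omega\|x-y\|}/\|x-y\|$ in three dimensions, their normalization can be too large by a factor $N^{1/3}$.

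Later work treats matrices with bounded off-diagonal ranks [6], analytic kernels of small bandwidth [7], and transforms with a bilinear phase [8, 9, 10]. To our knowledge, no circuit of polylogarithmic size with near-optimal normalization was known for general nonlinear phases, or for high-frequency boundary integral operators on curved surfaces.

We construct such circuits for kernels

$$k(x,y)=\|x-y\|^{-p}\,G(x,y)\,e^{i\omega\phi(x,y)},\tag{1}$$

where $G$ and $\phi$ are analytic off the diagonal, $|G|$ is bounded above and below, and the nodes are near-uniform with spacing $O(1/\omega)$. There are three results.

- Theorem 4.2 covers volume discretizations with any $p\ge0$ and any phase whose mixed Hessian is uniformly of constant rank. At $\omega=0$ it gives the normalization of [1].
- Theorem 4.7 covers $\phi=\|x-y\|$ on every piecewise analytic hypersurface of dimension $d$, for $p\ge d/2$. Here the norm depends on how closely a line can follow the surface, and the circuit adapts to this.
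- Proposition 4.8 shows that no construction satisfies the statement of [1, Lemma 4.3] for all bounded $G$.

In both theorems the normalization is within a polylogarithmic factor of $\|\mathbf K\|$, and it can be set to $2\Lambda$ for any given $\Lambda\ge\|\mathbf K\|$. The circuits evaluate the kernel data polylogarithmically many times, where [1] makes two queries. They need no preprocessing of the matrix.

| Kernel | $\Vert\mathbf K\Vert$ | Entry oracle [3] | QRAM [5] | Hierarchical [1] | This paper |
|---|---|---|---|---|---|
| $e^{i\omega\phi}$, nondegenerate $\phi$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ | $1$ |
| 3D Helmholtz, volume | $N^{2/3}$ | $N^{2/3}$ | $N^{1/3}$ | $N^{1/3}$ | $1$ |
| 3D Helmholtz, positively curved surface | $N^{2/3}$ | $N^{5/6}$ | $N^{1/3}$ | $N^{1/3}$ | $1$ |
| 3D Helmholtz, polyhedral surface | $N^{3/4}$ | $N^{3/4}$ | $N^{1/4}$ | $N^{1/4}$ | $1$ |

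*Table 1. The last four columns give $\alpha/\|\mathbf K\|$ at a constant number of nodes per wavelength. Polylogarithmic factors are omitted. Multiplying by $\kappa$ gives the time to solve a linear system. Appendix A discusses earlier work further.*

Section 2 describes the kernels and the hierarchical splitting, and Section 3 collects block-encoding tools. Section 4 contains the constructions and the main theorems. Section 5 applies them to linear systems. The longer proofs are in Appendices B–D.

## 2 Background in oscillatory kernels and hierarchical splitting

### 2.1 Nodes and kernels

Fix $d\ge1$ and $p\ge0$. Let $n$ be a large power of two and let $0\le\omega\le Cn$. The constants $c,C$ and all implied constants may depend on $d$, $p$, the functions below and the constants in the hypotheses. They do not depend on $n$, $\omega$, $\varepsilon$ or the choice of nodes, and they may be built into the circuits.

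A *near-uniform grid* has one point, placed anywhere, in each of the $n^d$ cells of side $1/n$ of $[0,1]^d$. We consider two settings.

- **Volume.** The nodes form a near-uniform grid.
- **Surface.** We are given $\Gamma=\bigcup_a\gamma_a([0,1]^d)\subset(0,1)^{d+1}$, where each of the finitely many patches $\gamma_a$ is a real-analytic embedding of a neighbourhood of $[0,1]^d$. The nodes are the images of one near-uniform grid under each patch.

In both settings we assume that the nodes are pairwise at least $c/n$ apart. There are $N=\Theta(n^d)$ of them. The matrix $\mathbf K$ has entries (1) for distinct nodes and zero diagonal. A diagonal is added in Section 5.

**Definition 2.1 (Order).** A function of pairs $x\ne y$ in the unit cube has *order* $\sigma$ if it extends holomorphically to the polydisc of radius $c\|x-y\|$ about each such pair, and is bounded there by $C\|x-y\|^\sigma$.

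This is the analytic form of the usual asymptotic smoothness condition. For example, $\|x-y\|^{-p}$ has order $-p$. We always assume that $G$ has order $0$ and that $|G|\ge c$. The last condition is used only to bound $\|\mathbf K\|$ from below.

We also assume that the data are *computable*: grid points, and Taylor coefficients of degree $j$ of $G,\phi,\gamma_a$, can be found to $b$ bits in time $\operatorname{poly}(j,b,\log N)$. Oracles may be used instead, with calls counted as gates. Roundings and comparisons with thresholds are made using fixed high-precision approximations, and the estimates below have room for the resulting errors.

### 2.2 Hierarchical splitting into admissible blocks

Fix a large integer $\eta$. Two dyadic cubes of side $r\ge1/n$ in the ambient unit cube are *near* if their integer index vectors differ by at most $\eta$ in every coordinate. A pair $(A,B)$ is *admissible* if the cubes are not near but their parents are. Parents of near cubes are near. So a pair of nodes either lies in near cubes of side $1/n$, or lies in exactly one admissible pair. Thus

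$$\mathbf K=\mathbf K_{ad}+\sum_r\sum_o\mathbf K^{r,o}.\tag{2}$$

Here $o$ runs over the $O(1)$ possible index differences, and $\mathbf K^{r,o}$ is a direct sum of admissible blocks $\mathbf K_{AB}$ of side $r$. The adjacent part $\mathbf K_{ad}$ has $O(1)$ entries in each row and column, each of size $O(n^p)$.

Admissible cubes are at distance $\Theta(\eta r)$. We write $x_A,x_B$ for their lowest corners. For large $\eta$, the functions of Definition 2.1 are holomorphic on the polydisc of radius $4r$ about $(x_A,x_B)$.

## 3 Block-encoding arithmetic

A unitary $U$ is an $(\alpha,a,\varepsilon)$-*block-encoding* of $A$ if

$$\|A-\alpha(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)\|\le\varepsilon .$$

Rectangular matrices are padded with zeros. As in [1], the encoding is *optimal* if $\alpha=\Theta(\|A\|)$.

Let $0<\varepsilon\le1/2$ and $\mathcal L=\log(N/\varepsilon)$. "Efficient" means polynomial in $\mathcal L$, and $\widetilde O$ hides such factors. An error is *negligible* if it can be made smaller than any prescribed constant power of $\varepsilon/N$. All dimensions and normalizations below are polynomial in $N/\varepsilon$, so negligible entrywise errors in the factors give a negligible error in the result.

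**Definition 3.1.** A matrix is *encodable at* $\alpha$ if it has a block-encoding with normalization $\alpha$ and negligible error, by a circuit that is generated efficiently from the labels of the matrix.

A bipartite graph is $(d_1,d_2)$-*listable* if adjacency is efficiently decidable and the following holds. Each row vertex has a list of length $d_1$ containing all its neighbours, and each column vertex has such a list of length $d_2$. The item at a given position, and one position of any given neighbour, can be computed efficiently.

We use the following standard rules. All proofs for this section are in Appendix B.

**Lemma 3.2 (Composition rules, after [1, 3]).**

(a) Discrete Fourier transforms of power-of-two size, computable diagonal contractions, and relabellings that are efficient in both directions are encodable at $1$.

(b) Normalizations multiply under products and add under sums of $\operatorname{poly}(\mathcal L)$ matrices.

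(c) A direct sum of matrices encodable at $\alpha$ is encodable at $\alpha$, provided that the label of a summand can be found efficiently from any one of its rows or columns.

(d) A matrix with computable entries of modulus at most $1$, supported on a $(d_1,d_2)$-listable graph, is encodable at $\sqrt{d_1d_2}$.

(e) If $\|A\|\ge c$ and $A$ is encodable at $\widetilde O(\|A\|)$, then $A$ is encodable at $2\Lambda$ for any given $\Lambda\ge\|A\|$.

**Lemma 3.3 (Locating cells).** Let $\Psi$ be a computable bi-Lipschitz map on a unit cube. Given a point $z$ and a dyadic $\delta\ge N^{-O(1)}$, one can efficiently list $O(1)$ dyadic cubes of side $\delta$ that include all those whose image comes within $C\delta$ of $z$.

In particular, the support of $\mathbf K_{ad}$ is $(O(1),O(1))$-listable. If all admissible blocks of side $r$ are encodable at $\alpha_r$, then by (2) the matrix $\mathbf K$ is encodable at

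$$O\Big(n^p+\sum_r\alpha_r\Big).\tag{3}$$

This reduction is the one used in [1]. The next lemma lets us gain from oscillation inside a block. It applies when the phase is nearly linear on each pair of cells, so that the two cells interact through a single pair of local frequencies.

**Lemma 3.4 (Block-encoding of locally linear phases).** Let $s,s'$ be powers of two. Index the rows of $A$ by $(I,u)$ with $u\in\{0,\dots,s-1\}^d$, and attach to each row a computable point $w\in(u+[0,1]^d)/s$. Index the columns by $(J,u')$, with points $w'$, in the same way using $s'$. Suppose that the entries are

$$g_{IJ}(w,w')\,e^{i\Phi_{IJ}(w,w')}$$

for $(I,J)$ in an efficiently decidable set $\mathcal E$, and zero otherwise. Let $(m_{IJ},m'_{IJ})\in\mathbb Z^d\times\mathbb Z^d$ be the rounding of $\nabla\Phi_{IJ}(0)/2\pi$. Assume that:

1. $g_{IJ}$ and $\Phi_{IJ}$ are computable and holomorphic on the polydisc of radius $2$, and $\Phi_{IJ}$ is real at real points;
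2. $g_{IJ}$ and the second derivatives of $\Phi_{IJ}$ are $O(1)$ on this polydisc;
3. $m_{IJ}=O(s)$ and $m'_{IJ}=O(s')$;
4. the graph joining $(I,m_{IJ})$ to $(J,m'_{IJ})$ for each $(I,J)\in\mathcal E$ is $(d_1,d_2)$-listable.

Then $A$ is encodable at $O\big((ss')^{d/2}\sqrt{d_1d_2}\big)$.

## 4 Block-encoding of oscillatory kernel matrices

### 4.1 Phases of constant rank

We begin in the volume setting, with the following assumption on the real phase $\phi$.

**(R)** The gradient of $\phi$ is bounded, and its second derivatives have order $\sigma-2$ for some $\sigma\ge1$. For $x\ne y$, the mixed Hessian $\partial_x\partial_y\phi$ has rank $\rho$, and its nonzero singular values are at least $c\|x-y\|^{\sigma-2}$.

A phase that is analytic on $[0,1]^{2d}$ with invertible mixed Hessian satisfies (R) with $\sigma=2$ and $\rho=d$. The Helmholtz phase $\|x-y\|$ has mixed Hessian $-(I-vv^T)/\|x-y\|$, where $v=(x-y)/\|x-y\|$, so it satisfies (R) with $\sigma=1$ and $\rho=d-1$. The same holds for $\|\gamma(x)-\gamma(y)\|$ when $\gamma$ is an analytic diffeomorphism of a neighbourhood of the cube. This covers curvilinear meshes.

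Fix an admissible block of side $r$ and rescale it by setting

$$\psi(X,Y)=r^{-\sigma}\phi(x_A+rX,\,x_B+rY),\qquad \lambda=\omega r^\sigma,\qquad \nu=nr .$$

The phase is now $\lambda\psi$, and the second derivatives of $\psi$ are $O(1)$. Since $\sigma\ge1$, we have $\lambda\le C\nu$.

Choose a $\rho\times\rho$ submatrix of $H=\partial_X\partial_Y\psi$ whose determinant has largest modulus at the corner. Write $X=(X',X'')$ and $Y=(Y',Y'')$, where $X',Y'$ index this submatrix. By the Cauchy–Binet formula and (R), its least singular value is at least $c\eta^{\sigma-2}$. By Cauchy's estimates, it varies over the block by at most $C\eta^{\sigma-3}$. These two constants are independent of $\eta$. For large $\eta$, the maps $Y'\mapsto\nabla_{X'}\psi$ and $X'\mapsto\nabla_{Y'}\psi$ are therefore uniformly bi-Lipschitz on the block.

Cut both rescaled cubes into cells of dyadic side $\delta=\Theta((1+\lambda)^{-1/2})$, with $\delta=1$ if $\lambda\le1$. Because $\lambda\le C\nu$, we can take $s=s'=\nu\delta\ge1$. Apply Lemma 3.4 to $r^p\mathbf K_{AB}$ with

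$$\Phi_{IJ}(w,w')=\lambda\psi\big(\delta(I+w),\,\delta(J+w')\big).$$

Its second derivatives are $O(\lambda\delta^2)=O(1)$, and its gradient is $(\omega s/n)\nabla\phi=O(s)$.

It remains to list the graph. If $\lambda\le1$ there is only one edge. Otherwise, a vertex $(I,m)$ determines $\nabla_{X'}\psi(\delta I,\delta J)$ up to $O(1/(\lambda\delta))=O(\delta)$ for all its neighbours. For each of the $\delta^{-(d-\rho)}$ values of $J''$, Lemma 3.3 then lists $O(1)$ candidates for $J'$. Column vertices are treated symmetrically. So $d_1,d_2=O(\delta^{\rho-d})$, and $\mathbf K_{AB}$ is encodable at $O(r^{-p}\nu^d\delta^\rho)=O(a(r))$, where

$$a(r)=N\,r^{d-p}\,(1+\omega r^\sigma)^{-\rho/2}.\tag{4}$$

Since $a(1/n)=\Theta(n^p)$, equation (3) gives the normalization $O(\sum_r a(r))$ for $\mathbf K$.

**Remark 4.1 (Optimality).** Appendix D.1 proves that $\|\mathbf K\|\ge c\max_r a(r)$. On each side of $r=\omega^{-1/\sigma}$, the sequence $a(r)$ is comparable to a geometric progression. Its sum is therefore $O(\max_r a(r))$ unless $p\in\{d,\,d-\sigma\rho/2\}$. In those two cases it is larger by at most a factor $O(\log N)$.

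Together with Lemma 3.2(e), this proves our first theorem.

**Theorem 4.2 (Optimal block-encoding for phases of constant rank).** In the volume setting of Section 2.1, let $p\ge0$, let $0\le\omega\le Cn$, and assume (R). Then $\mathbf K$ has a block-encoding with error $\varepsilon$, with $\operatorname{polylog}(N/\varepsilon)$ gates and ancillas, and with normalization

$$\alpha=O\Big(N\sum_{r\text{ dyadic},\ 1/n\le r\le1}r^{d-p}(1+\omega r^\sigma)^{-\rho/2}\Big).$$

We have $\alpha=O(\|\mathbf K\|\log N)$ always, and $\alpha=\Theta(\|\mathbf K\|)$ if $p\notin\{d,\,d-\sigma\rho/2\}$. For every $p$ and any given $\Lambda\ge\|\mathbf K\|$, the normalization $2\Lambda$ is achievable with $\operatorname{polylog}(N/\varepsilon)$ gates and ancillas.

### 4.2 Helmholtz kernels on hypersurfaces

Now take the surface setting, with $\phi=\|x-y\|$ and $\omega\ge1$. In surface coordinates the mixed Hessian loses rank whenever the chord from $x$ to $y$ is tangent to $\Gamma$. Condition (R) thus fails in general, and the norm depends on the geometry.

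Let $\tau(\delta)$ be the length of the longest segment lying within distance $\delta$ of $\Gamma$. Appendix C.1 shows that $\tau(\delta)=\Theta(\delta^\mu)$ for a rational $\mu\in[0,1/2]$, which we call the *flatness exponent* of $\Gamma$. A positively curved surface has $\mu=1/2$, and a surface that contains a segment has $\mu=0$. Put

$$r_*=\omega^{-\mu/(2-\mu)},\qquad b(r)=N\,r^{d-p}\,\frac{\big(1+\omega\min(r,r_*)\big)^{1/2}}{(1+\omega r)^{d/2}}.\tag{5}$$

A beam of length $r$ has width about $\sqrt{r/\omega}$, so $r_*$ is the greatest length over which a beam can follow $\Gamma$.

We encode each admissible block of side $r$ at $\widetilde O(b(r))$. Let $W=C_1\mathcal L^2$ with $C_1$ large, and set

$$R=\omega r,\qquad R_*=\omega r_*,\qquad L_*=W^2R_* .$$

If $R<W^2$, we list the $O((nr)^d)$ nodes of each cube by Lemma 3.3. Lemma 3.2(d) then gives the normalization $O(Nr^{d-p})=\widetilde O(b(r))$. From now on assume $R\ge W^2$.

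After permuting and reflecting the axes, $A$ lies above $B$ in the last coordinate, with a gap of at least $\eta r$. Use the coordinates $z=(z',t)=\omega(x-x_A)$, in which $A=[0,R]^{d+1}$. A *slab* $S$ of thickness $L$ is the part of $A$ where $t$ lies in a dyadic subinterval $[t_S,t_S+L)$ of $[0,R)$. For $\xi\in\mathbb R^d$ with $\|\xi\|<1$, let

$$h(\xi)=\sqrt{1-\|\xi\|^2},\qquad\theta(\xi)=(\xi,h(\xi)).$$

Fix constants $q_0<q_1<1$ with $q_0$ close to $1$, and a power of two $M=\Theta(R)$ with $M/R$ sufficiently large. Let $\mathcal F(q)$ be the space of vectors indexed by the $\xi\in\frac{2\pi}M\mathbb Z^d$ with $\|\xi\|\le q$. The matrix

$$(E_S)_{z,\xi}=M^{-d/2}e^{i\theta(\xi)\cdot z}$$

evaluates a superposition of plane waves at the nodes of $S$. Write $E_A$ for the case $S=A$, and define $E_B$ in the same way from the corner $x_B$.

The construction has three steps, proved in Appendix C.

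**Lemma 4.3 (Reduction to plane waves).** If $E_A$ and $E_B$ on $\mathcal F(q_0)$ are encodable at $\alpha$, then $\mathbf K_{AB}$ is encodable at $O(r^{-p}R^{d/2}\alpha^2)$.

**Lemma 4.4 (Routing waves to thinner slabs).** Cut a slab $S$ of thickness $L>16L_*$ into slabs $S'$ of thickness $L'\in[\sqrt{LL_*},\,2\sqrt{LL_*})$. Suppose that $q'=q+2\sqrt{d/L}\le q_1$. Then there is a map $T_S:\mathcal F(q)\to\bigoplus_{S'}\mathcal F(q')$, encodable at $O(1)$, such that

$$E_S=\Big(\bigoplus_{S'}E_{S'}\Big)T_S\quad\text{on }\mathcal F(q),$$

up to negligible error.

**Lemma 4.5 (Evaluation in one slab).** If $S$ has thickness $L$ with $W^2\le L\le R$, then $E_S$ on $\mathcal F(q_1)$ is encodable at $O\big((n/\omega)^{d/2}L^{1/4}\log L\big)$.

Using Lemma 4.5 directly with $L=R$ would lose a factor $\omega^{1/6}$ on a sphere. Lemma 4.4 avoids this, because it passes to many thinner slabs at only constant cost.

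Start from $L=R$ and apply Lemma 4.4 to all current slabs at once, by Lemma 3.2(c), until $L\le16L_*$. Each round at least halves $\log(L/4L_*)$. There are thus $O(\log\log R)$ rounds, and the product of their normalizations is $\operatorname{polylog}R$. Each round also at least halves $L$, so the frequency radius grows by $O(1/W)$ in total and stays below $q_1$.

The final thickness satisfies $W^2\le L\le\min(R,16L_*)$. By Lemma 4.5, $E_A$ and $E_B$ are encodable at $\widetilde O\big((n/\omega)^{d/2}\min(R,R_*)^{1/4}\big)$. By Lemma 4.3, $\mathbf K_{AB}$ is encodable at

$$\widetilde O\big(r^{-p}R^{d/2}(n/\omega)^d\min(R,R_*)^{1/2}\big)=\widetilde O(b(r)).$$

Since $b(1/n)=\Theta(n^p)$, equation (3) shows that $\mathbf K$ is encodable at $\widetilde O(\max_r b(r))$.

**Remark 4.6 (Optimality).** Appendix D.2 proves that $\|\mathbf K\|\ge c\,b(r)$ for $1/n\le r\le r_*$. For $r\ge r_*$ we have $b(r)=\Theta\big(b(r_*)(r/r_*)^{d/2-p}\big)$. Hence $\|\mathbf K\|\ge c\max_r b(r)$ when $p\ge d/2$.

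Applying Lemma 3.2(e) again gives our second theorem.

**Theorem 4.7 (Optimal block-encoding on piecewise analytic hypersurfaces).** In the surface setting of Section 2.1, let $\phi=\|x-y\|$, $p\ge d/2$ and $1\le\omega\le Cn$. Let $b_{\max}=\max_{1/n\le r\le1}b(r)$. Then

$$c\,b_{\max}\le\|\mathbf K\|\le b_{\max}\operatorname{polylog}N,$$

and $\mathbf K$ has a block-encoding with error $\varepsilon$, with $\operatorname{polylog}(N/\varepsilon)$ gates and ancillas, and with normalization $b_{\max}\operatorname{polylog}(N/\varepsilon)$. For any given $\Lambda\ge\|\mathbf K\|$, the normalization $2\Lambda$ is achievable with $\operatorname{polylog}(N/\varepsilon)$ gates and ancillas. In particular, an optimal block-encoding of this size exists.

For the Helmholtz Green's function in $\mathbb R^3$ we have $d=2$ and $p=1$, so $b_{\max}=\Theta(N\omega^{-1/(2-\mu)})$. The method of [1] gives $\Theta(N)$ at every frequency.

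### 4.3 Kernels that are only bounded

Our constructions use the regularity of the oscillating factor. This cannot be dropped altogether, even if the norm is known up to a constant.

**Proposition 4.8.** Let $d=1$, $0\le p<1/2$, $\omega=0$ and $x_i=i/N$, where $N$ is a power of $4$. Allow $G$ to be an arbitrary function with values $\pm1$. There is a constant $C_p$ with the following property. If a circuit making $Q\ge1$ entry queries is an $(\alpha,a,1)$-block-encoding of every such $\mathbf K$ with $\|\mathbf K\|\le C_p\sqrt N$, then $Q\alpha=\Omega(N^{3/4})$. In particular, $\alpha=O(\sqrt N)$ requires $Q=\Omega(N^{1/4})$.

*Proof.* A $\nu\times\nu$ matrix with independent centred entries of modulus at most $1$ has expected norm $O(\sqrt\nu)$ [23, Section 4.4]. We can therefore choose signs so that every admissible block of dimension $\nu$ has norm $O((N/\nu)^p\sqrt\nu)$. Summing over (2) gives a matrix $\mathbf K^0$ of norm $O(\sqrt N)$.

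Let $T$ be the set of the first $\sqrt N$ columns. Divide the last $N/2$ rows into $\sqrt N/2$ groups $S_k$ of size $\sqrt N$. Obtain $\mathbf K^k$ from $\mathbf K^0$ by making all signs on $S_k\times T$ positive. The entries there lie in $[1,4^p]$, so $\|\mathbf K^k\|=O(\sqrt N)$. The image under $\mathbf K^k$ of the uniform state on $T$ has norm at least $\sqrt N$ on $S_k$. One use of the circuit thus reveals $k$ with amplitude at least $(\sqrt N-1)/\alpha$.

An entry query to $\mathbf K^k$ can be simulated by two queries to a search oracle that marks $k$. Amplitude amplification then finds $k$ with $O(Q\alpha/\sqrt N)$ search queries. Searching $\sqrt N/2$ items requires $\Omega(N^{1/4})$ queries [24]. ∎

## 5 Applications

### 5.1 Linear systems of oscillatory kernel matrices

**Proposition 5.1.** Assume the hypotheses of Theorem 4.2 or Theorem 4.7. Let $D$ be a computable diagonal matrix of known norm, and suppose that $A=D+\mathbf K$ has condition number at most $\kappa$. Then the normalized states $A|v\rangle$ and $A^{-1}|v\rangle$ can be prepared to error $\varepsilon$ with $\kappa\operatorname{polylog}(N\kappa/\varepsilon)$ gates and calls to a unitary that prepares $|v\rangle$.

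*Proof.* Since $D$ is the diagonal of $A$, we have $\|D\|\le\|A\|$ and $\|\mathbf K\|\le2\|A\|$. So $A$ is encodable at $\alpha=\widetilde O(\|A\|)$, where we replace $\varepsilon$ by $\varepsilon/\kappa$. Amplitude amplification prepares the first state with $O(\kappa\alpha/\|A\|)$ uses of the encoding. The solver of [4] prepares the second with $O(\kappa\frac{\alpha}{\|A\|}\log\frac1\varepsilon)$ uses; see [1, Lemmas 5.1 and 5.2]. ∎

This covers point discretizations of single-layer Helmholtz equations on piecewise analytic surfaces in $\mathbb R^3$. The bounds (4) and (5) determine $\|\mathbf K\|$ accurately enough for this purpose, so no further estimate of the norm is needed.

### 5.2 Notes on condition number

In scattering problems $\kappa$ usually grows with $\omega$, and we do not bound it. The saving in normalization applies whatever its size. For example, the three-dimensional Lippmann–Schwinger matrix $A=I-\frac{\omega^2}{4\pi N}\mathbf KV$, with $V$ a bounded computable diagonal matrix, is encodable at $O(1+\omega)$ by Theorem 4.2. For $\omega\ge1$ the solution time is then $\omega\|A^{-1}\|$ up to polylogarithmic factors, against $\omega^2\|A^{-1}\|$ with the encoding of [1].

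## 6 Conclusion

For two broad families of analytic oscillatory kernels, cancellation can be captured by circuits of polylogarithmic size. Local Fourier transforms suffice when the phase has constant rank. On a surface, $O(\log\log\omega)$ rounds of wave packet routing handle grazing rays of every order of contact.

For $p<d/2$ on a surface our circuit still achieves $\widetilde O(b_{\max})$, but we have not shown this to be optimal. Phases with arbitrary changes of rank, and strongly graded meshes, also remain open.

## A Prior works on block-encoding and oscillatory kernels

Table 1 uses the normalizations $N\max|\mathbf K_{xy}|$ for [3], $\|\mathbf K\|_F$ for [5], and $N\sum_r r^{d-p}$ for [1].

Tang and Lai [6] treat hierarchically block separable matrices, including Helmholtz matrices. They use $O(N)$ preprocessing and stored entries. They also assume off-diagonal ranks independent of $N$, which fails in the high-frequency examples of Table 1. Zhuang et al. [7] encode analytic quadrature kernels at a cost polynomial in the Fourier bandwidth, which here is of order $\omega$. The operators in [8, 9, 10] are built on the Fourier phase $x\cdot\xi$. Quantum circuits for wave packet transforms were given in [11, 12], with wave equations as a motivation.

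Several of our ingredients are classical.

- Linearizing a phase on cells of side $\omega^{-1/2}$ is the middle level of the butterfly algorithm [13]. It also underlies the sparsity of such operators in Gabor frames [25].
- We treat displaced nodes by the expansion used for nonuniform Fourier transforms [14, 9].
- Lemma 4.3 is a plane wave diagonalization in the spirit of [15].
- Decomposing a wave into packets at successive scales is standard in Fourier restriction theory; see [16]. The test vectors of Appendix D are Knapp examples.
- The decay $\lambda^{-\rho/2}$ goes back to [17]. The exponents $1/2$ and $2/3$ for the continuous single-layer operator are in [18, 19], and the effect of finite-order contact on restriction estimates is studied in [20].

The contribution of this paper is the construction of circuits that attain these norms.

## B Details of block-encodings

**Proof of Lemma 3.2.** Parts (a) and (b) are standard [3, Section 4].

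For (c), compute the label from the column index and run the corresponding encoding on a universal circuit. Then erase the label using the row index.

For (d), call a list position *valid* if it holds a neighbour and is the position computed for that neighbour. Given a column $y$, prepare the uniform superposition of its $d_2$ positions and flag the invalid ones. Valid pairs (column, position) correspond bijectively to edges, and so do valid pairs (row, position). Both correspondences are efficient in both directions. Pass to the edge $(x,y)$, rotate an ancilla by the entry, and pass to the pair (row, position). Projecting the position onto the uniform state gives the amplitude $A_{xy}/\sqrt{d_1d_2}$.

For (e), let $\alpha$ be the given normalization and let $\gamma=\alpha/2\Lambda=\widetilde O(1)$. If $\gamma\le1$, one rotation suffices. Otherwise we use uniform singular value amplification [3, Theorem 30]: a block of norm at most $3/(4\gamma)$ can be multiplied by $\gamma$, with error $\varepsilon'$, by $O(\gamma\log(\gamma/\varepsilon'))$ uses of its encoding. Our block has norm at most $1/(2\gamma)$ plus a negligible amount. ∎

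**Proof of Lemma 3.3.** Descend the dyadic tree. At side $\delta'$, keep a cube if the image of its corner is within $C'\delta'$ of $z$. For large $C'$, the upper Lipschitz bound shows that all required cubes and their ancestors are kept. The lower Lipschitz bound shows that only $O(1)$ cubes are kept at each level. ∎

**Proof of Lemma 3.4.** Put $v=sw-u$ and $v'=s'w'-u'$, both in $[0,1]^d$. Dropping the subscripts $IJ$, an entry equals $e^{2\pi i(m\cdot u/s+m'\cdot u'/s')}f(w,v,w',v')$, where

$$f=g\exp\Big(i\big[\Phi-2\pi m\cdot w-2\pi m'\cdot w'\big]+2\pi i\big[m\cdot v/s+m'\cdot v'/s'\big]\Big).$$

Regard the $4d$ arguments as independent variables in the polydisc of radius $2$. The first bracket is the real number $\Phi(0)$ plus $O(1)$, by assumption 2. The second is $O(1)$, by assumption 3. So $f$ is bounded, and Cauchy's estimates give

$$f=\sum_{j,k}c^{IJ}_{jk}\,(w,v)^j\,(w',v')^k,\qquad|c^{IJ}_{jk}|\le C2^{-|j|-|k|},$$

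where $j,k$ are multi-indices. Truncating at degree $O(\mathcal L)$ causes negligible error, and the remaining coefficients are efficiently computable.

Let $D_j,D'_k$ be the diagonal contractions given by these monomials. Let $F,F'$ be the unitary Fourier matrices on $\mathbb Z_s^d$ and $\mathbb Z_{s'}^d$, acting within each cell. Let $P_{jk}$ have the entry $c_{jk}^{IJ}$ in row $(I,m_{IJ}\bmod s)$ and column $(J,m'_{IJ}\bmod s')$, for each $(I,J)\in\mathcal E$. Then

$$A=(ss')^{d/2}\sum_{j,k}D_jFP_{jk}F'D'_k .$$

By assumption 3, reduction modulo $s$ or $s'$ merges only $O(1)$ vertices. Concatenating their lists shows that the support of $P_{jk}$ is $(O(d_1),O(d_2))$-listable. So $P_{jk}$ is encodable at $O(2^{-|j|-|k|}\sqrt{d_1d_2})$, and the sum over $j,k$ converges. ∎

## C Detailed analysis of block-encodings on hypersurfaces

### C.1 Lines near the surface

We use two published tools.

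1. Sets defined from the patches $\gamma_a|_{[0,1]^d}$ and their derivatives, by polynomial inequalities and quantifiers, are globally subanalytic. In such a family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. A positive globally subanalytic function of $\delta$ is asymptotic to $c\delta^\mu$ as $\delta\to0$, with $\mu$ rational [21].
2. For a fixed number of variables, quantifier elimination over the reals takes time polynomial in the number, degrees and bit sizes of the polynomials [22, Chapter 11].

The first tool and monotonicity give $\tau(\delta)=\Theta(\delta^\mu)$ on $(0,2]$. Boundedness of $\Gamma$ gives $\mu\ge0$. Tangent segments give $\tau(\delta)\ge c\sqrt\delta$, so $\mu\le1/2$.

For a patch $\gamma$ with unit normal $\mathbf n$, and a line $\ell$ with unit direction $v$, define

$$\mathcal T(\ell,\delta,\beta)=\{x\in\ell:\ \|x-\gamma(u)\|\le\delta\text{ and }|\mathbf n(u)\cdot v|\ge\beta\text{ for some }u\in[0,1]^d\}.$$

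**Lemma C.1.** For $\delta\le2$, this set is a union of $O(1)$ intervals. Each has length $O(\delta^\mu)$, and also length $O(\delta/\beta)$ if $\beta>0$. If $\delta\in[1/\omega,1]$ and $\beta\in\{0\}\cup[1/\omega,1]$, one can efficiently compute a finite union of intervals that contains $\mathcal T(\ell,\delta,\beta)$ and is contained in $\mathcal T(\ell,2\delta,\beta/2)$.

*Proof.* The first tool bounds the number of intervals, and each has length at most $\tau(\delta)$.

The second length bound is trivial if $\delta\ge c\beta$, so assume $\delta<c\beta$ with $c$ small. In a tubular neighbourhood of the patch, define a smooth function $F$ by $F(\gamma(u)+s\mathbf n(u))=s$. On each interval we have $|F|\le C\delta$ and $|v\cdot\nabla F|\ge\beta-C\delta\ge\beta/2$. Its length is therefore $O(\delta/\beta)$.

For the last claim, approximate $\gamma$ and $\mathbf n$ to error $c/\omega$ by rational polynomials of degree $O(\log N)$ on a fixed subdivision of $[0,1]^d$. Approximate $\ell$ near $\Gamma$ to the same accuracy. Write the defining condition for these approximations with thresholds $3\delta/2$ and $3\beta/4$, and eliminate $u$ by the second tool. ∎

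We also need rapid decay estimates. Call a function $a$ with bounded support a *cutoff* if $|\partial^ja|\le C^{|j|+1}(j!)^2$ for all $j$. This is the Gevrey class of order two. It contains the computable bump functions built from $e^{-1/t}$, and it is preserved by analytic multipliers and analytic changes of variables. If $\varphi$ is real-analytic and $\|\nabla\varphi\|\ge c$ near the support of $a$, then

$$\Big|\int a\,e^{i\lambda\varphi}\Big|\le Ce^{-c\sqrt\lambda}.\tag{6}$$

To see this, localize, take $\varphi$ as a coordinate, and integrate by parts $\lfloor c\sqrt\lambda\rfloor$ times. The constants depend only on the bounds for $a$ and $\varphi$. The right side is negligible when $\lambda\ge cW$.

### C.2 Reduction to plane waves (Lemma 4.3)

In this subsection let $z=\omega(x-y)$ with $x\in A$ and $y\in B$, and let $\varrho=\|z\|=\Theta(R)$. We have $z_{d+1}\ge c\varrho$. Since $q_0$ is close to $1$, there is a cutoff $\chi(\xi)$, supported in $\|\xi\|\le q_0$, that equals $1$ on a fixed neighbourhood of all the vectors $z'/\varrho$.

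View $\chi$ as a function on the sphere $\mathbb S^d$ that vanishes on the lower hemisphere. Let $\bar\chi(s)$ be its mean over $\{\theta:\theta\cdot z=s\varrho\}$. Polar coordinates about $z$ give

$$\mathcal I(z):=\int\frac{\chi(\xi)}{h(\xi)}e^{i\theta(\xi)\cdot z}d\xi=|\mathbb S^{d-1}|\int_{-1}^1\bar\chi(s)(1-s^2)^{d/2-1}e^{is\varrho}ds .$$

Here $\bar\chi=1$ near $1$ and $\bar\chi=0$ near $-1$. The derivative $\bar\chi'$ is a cutoff supported in a fixed compact subinterval of $(-1,1)$.

An antiderivative of $(1-s^2)^{d/2-1}e^{is\varrho}$, continuous up to $s=1$, is

$$P(s)=-ie^{is\varrho}\int_0^\infty\big(1-(s+iu)^2\big)^{d/2-1}e^{-u\varrho}du .$$

Integration by parts gives $\mathcal I(z)=|\mathbb S^{d-1}|\big(P(1)-\int\bar\chi'P\big)$. The function $e^{-is\varrho}P(s)$ is holomorphic and uniformly bounded near the support of $\bar\chi'$, so the last integral is negligible by (6). Also,

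$$P(1)=-ie^{i\varrho}\varrho^{-d/2}\int_0^\infty u^{d/2-1}(u/\varrho-2i)^{d/2-1}e^{-u}du .$$

Expand $(u/\varrho-2i)^{d/2-1}$ in powers of $u/\varrho$. For $j\ge1$, the term of degree $j$ and the Taylor remainder of order $j$ each contribute $O((Cj/\varrho)^j)$ to the integral. Truncating at $j=\lceil\sqrt W\rceil$ gives

$$\mathcal I(z)=e^{i\varrho}\varrho^{-d/2}Z(\varrho)+\text{negligible}.$$

Here $Z$ is a computable polynomial in $1/\varrho$, which is close to a nonzero constant for all complex $|\varrho|\ge W^2$.

Next replace $\mathcal I(z)$ by its Riemann sum over $\frac{2\pi}M\mathbb Z^d$. By Poisson summation, the error is $\sum_{k\ne0}\mathcal I(z+(Mk,0))$. Since $M/R$ is large, the phase of the $k$-th term has gradient at least $M\|k\|/2$. The error is therefore negligible by (6). Up to negligible error, we obtain

$$(\mathbf K_{AB})_{xy}=f(x,y)\,(E_ADE_B^\dagger)_{xy},\qquad f(x,y)=\frac{(2\pi)^d\varrho^{d/2}G(x,y)}{\|x-y\|^pZ(\varrho)},$$

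where $D$ is the bounded diagonal matrix with entries $\chi(\xi)h(\xi)^{-1}e^{i\omega\theta(\xi)\cdot(x_A-x_B)}$.

The function $f$ is holomorphic and $O(r^{-p}R^{d/2})$ on the polydisc of radius $4r$. Its Taylor coefficients in the variables $(x-x_A)/2r$ and $(y-x_B)/2r$ thus decay geometrically. Each monomial multiplies $E_ADE_B^\dagger$ on the left and right by diagonal contractions. Truncating at degree $O(\mathcal L)$ and applying Lemma 3.2(b) finishes the proof. ∎

### C.3 Routing waves to thinner slabs (Lemma 4.4)

**Wave packets.** Let $\chi_0(w)=\prod_je^{-1/(1-w_j^2)}$ on $(-1,1)^d$, extended by zero, and put

$$\chi_1=\chi_0\Big/\Big(\sum_{k\in\mathbb Z^d}\chi_0(\cdot-k)^2\Big)^{1/2}.$$

This is a cutoff, and the squares of its integer translates sum to $1$. For $\zeta\in L^{-1/2}\mathbb Z^d$ let $\chi_\zeta(\xi)=\chi_1(L^{1/2}(\xi-\zeta))$. Keep only the windows $\chi_\zeta$ whose support meets the ball of radius $q$. They are supported in the ball of radius $q'$. For $y\in\mathbb Z^d\cap[-M/2,M/2)^d$ define

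$$f_{\zeta,y}(\xi)=M^{-d/2}\chi_\zeta(\xi)\,e^{-i(\xi\cdot y+h(\xi)t_S)},\qquad(Vg)(\zeta,y)=\langle f_{\zeta,y},g\rangle .$$

Fourier inversion in $y$ shows that $V^\dagger V$ is multiplication by $\sum_\zeta\chi_\zeta^2$. Hence $V^\dagger Vg=g$ for $g\in\mathcal F(q)$.

The map $V$ consists of $g\mapsto(\chi_\zeta g)_\zeta$, a diagonal phase and a Fourier transform. The first factor has $(1,O(1))$-listable support, so $V$ is encodable at $O(1)$.

**Each packet follows a line.** Let $z=(z',t)$ be a node of $S$, and put $\Delta=z'-y+(t-t_S)\nabla h(\zeta)$. Poisson summation and the substitution $\xi=\zeta+L^{-1/2}w$ give

$$|(E_Sf_{\zeta,y})(z)|\le\sum_{k\in\mathbb Z^d}\Big|\int\chi_1(w)\,e^{iQ(w)}\,e^{iL^{-1/2}w\cdot(\Delta+Mk)}dw\Big|,$$

where

$$Q(w)=(t-t_S)\big[h(\zeta+L^{-1/2}w)-h(\zeta)-L^{-1/2}w\cdot\nabla h(\zeta)\big].$$

Since $|t-t_S|=O(L)$, the function $Q$ is holomorphic and $O(1)$ on the polydisc of radius $2$. So $\chi_1e^{iQ}$ is a cutoff with uniform constants.

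Because $M/R$ is large, $\|\Delta\|_\infty\le3M/4$. Also $M/\sqrt L\ge W$. By (6), the terms with $k\ne0$ have negligible sum, and the term $k=0$ is negligible unless $\|\Delta\|\le W\sqrt L$. In that case $z$ is within $W\sqrt L$ of the point at height $t$ on the line

$$\ell_{\zeta,y}=\{(y-(t-t_S)\nabla h(\zeta),\,t):t\in\mathbb R\}.$$

**Each packet is needed in few slabs.** Apply Lemma C.1 to this line and each patch, in the original coordinates, with $\delta=W\sqrt L/\omega\le1$ and $\beta=0$. Say that $(\zeta,y)$ *marks* $S'$ if a computed point has height within $1$ of the height interval of $S'$. A packet is then negligible at the nodes of every slab that it does not mark.

In the $z$ coordinates, the computed points lie in $O(1)$ intervals of length $O(\omega\delta^\mu)$. By (5) we have $\omega^{1-\mu}=R_*^{1-\mu/2}$, and so

$$\omega\delta^\mu=W^\mu R_*^{1-\mu/2}L^{\mu/2}\le L_*^{1-\mu/2}L^{\mu/2}\le\sqrt{LL_*}\le L' .$$

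Each packet therefore marks $O(1)$ slabs, and these can be listed efficiently.

**The map.** Let $\Pi_{S'}$ be the projection onto the labels $(\zeta,y)$ that mark $S'$, and set

$$T_Sg=(V^\dagger\Pi_{S'}Vg)_{S'} .$$

The middle factor sends a label to its $O(1)$ marked copies, so its support is $(1,O(1))$-listable. Hence $T_S$ is encodable at $O(1)$.

For $g\in\mathcal F(q)$, the vector $g-V^\dagger\Pi_{S'}Vg$ is a combination of $N^{O(1)}$ packets that do not mark $S'$, with coefficients at most $\|g\|$. Its image under $E_{S'}$ is negligible relative to $\|g\|$, which proves the factorization. ∎

### C.4 Evaluation in one slab (Lemma 4.5)

It suffices to treat the nodes of one patch $\gamma$. Write $z(u)=\omega(\gamma(u)-x_A)$. Choose powers of two

$$s=\Theta(n\sqrt L/\omega),\qquad s'=\Theta(M/\sqrt L).$$

Both can be taken to be at least $1$, since $\omega\le Cn$ and $W^2\le L\le M$. The ratios $s/n$ and $s'/M$ are $O(1/W)$.

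Group the nodes into parameter cells $I$ of side $s/n$, with corners $u_I$, and put $z_I=(z'_I,t_I)=z(u_I)$. Keep the cells with $z_I$ within $C\sqrt L$ of $S$. Group the frequencies into cells $J$ of $s'^d$ points, with corners $\zeta_J$, and keep those that meet the ball of radius $q_1$. Superfluous rows and columns are removed at the end by diagonal projections.

After we extract the diagonal factor $e^{ih(\xi)t_S}$, the matrix $M^{d/2}E_S$ has the form in Lemma 3.4, with $g_{IJ}=1$ and

$$\Phi_{IJ}(w,w')=\theta\Big(\zeta_J+\frac{2\pi s'}Mw'\Big)\cdot\Big(z\big(u_I+\tfrac snw\big)-(0,t_S)\Big).$$

The second derivatives in $w$ are $O(\omega s^2/n^2)=O(L/\omega)=O(1)$. The mixed derivatives are $O(\frac{\omega s}n\cdot\frac{s'}M)=O(1)$. Only the last component of $\theta$ is nonlinear, and it multiplies a height difference of size $O(L)$. The second derivatives in $w'$ are thus $O(Ls'^2/M^2)=O(1)$. The local frequencies are

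$$m_{IJ}=\frac{\omega s}{2\pi n}\gamma'(u_I)^T\theta(\zeta_J)+O(1),\qquad m'_{IJ}=\frac{s'}M\big(z_I'+(t_I-t_S)\nabla h(\zeta_J)\big)+O(1).\tag{7}$$

They are $O(s)$ and $O(s')$ respectively.

We sort the pairs $(I,J)$ by angle of incidence. Assign each pair to the least $\beta=2^jL^{-1/2}$, $j\ge0$, that bounds the computed value of $|\mathbf n(u_I)\cdot\theta(\zeta_J)|$. The true value is then at most $2\beta$, and it is at least $\beta/4$ if $j\ge1$. There are $O(\log L)$ classes. Fix one of them.

**Row lists.** By (7), a vertex $(I,m)$ determines the component of $\theta(\zeta_J)$ tangent to the patch at $u_I$, up to $O(L^{-1/2})$. The normal component is at most $2\beta$. So $\zeta_J$ lies within $O(L^{-1/2})$ of an explicit segment of length at most $4\beta$. Cut this segment into pieces of length at most $L^{-1/2}$ and list the $O(1)$ cells near each piece. This gives $d_1=O(\beta\sqrt L)$.

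**Column lists.** By (7), a vertex $(J,m')$ determines a line $\ell$ that passes within $C\sqrt L$ of $z_I$ for every neighbour. Its direction is $(-\nabla h(\zeta_J),1)$, which is parallel to $\theta(\zeta_J)$. Consider the orthogonal projections of these points $z_I$ onto $\ell$.

If $j=0$, they lie in the part of $\ell$ near $S$, which has length $O(L)=O(\sqrt L/\beta)$. If $j\ge1$, they lie in $\mathcal T(\ell,C\sqrt L/\omega,\beta/4)$ in the original coordinates. Lemma C.1 then computes a superset that lies in $O(1)$ intervals of length $O(\sqrt L/\beta)$ in the $z$ coordinates.

In both cases, cut $\ell$ into pieces of length $\sqrt L$. Only $O(1/\beta)$ pieces meet the set just found, and their indices form efficiently computable ranges of integers. Lemma 3.3 lists the $O(1)$ cells near each piece. This gives $d_2=O(1/\beta)$.

For both kinds of list, the position of a given neighbour is found by projecting it onto the line and inspecting the adjacent pieces. Thus $d_1d_2=O(\sqrt L)$ in every class. By Lemma 3.4, each class is encodable at

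$$O\big(M^{-d/2}(ss')^{d/2}L^{1/4}\big)=O\big((n/\omega)^{d/2}L^{1/4}\big).$$

Summing over the classes finishes the proof. ∎

## D Lower bounds on the operator norm

Both bounds use the following observation. Let $\mathcal X,\mathcal Y$ be sets of nodes. Suppose that, after multiplying rows and columns by unimodular numbers, all entries on $\mathcal X\times\mathcal Y$ have real part at least $cr^{-p}$. Testing on indicator vectors gives

$$\|\mathbf K\|\ge cr^{-p}\sqrt{|\mathcal X||\mathcal Y|}.\tag{8}$$

If $nr=O(1)$, then $a(r)$ and $b(r)$ are $O(n^p)$, and one entry between neighbouring nodes proves the required bound. We may therefore assume that $nr$ exceeds any given constant.

### D.1 Phases of constant rank

Admissible blocks exist for every dyadic $r\le c$, and $a(r)=\Theta(a(c))$ for larger $r$. Fix an admissible block and keep the notation of Section 4.1. Let $(X_0,Y_0)$ be its centre.

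The two-form $\sum H_{jk}\,dX_j\wedge dY_k=d(\nabla_Y\psi\cdot dY)$ is closed and has constant rank. Its kernel

$$\{(\dot X,\dot Y):H^T\dot X=0,\ H\dot Y=0\}$$

is therefore integrable, by Frobenius' theorem. Since $H$ has rank $\rho$ and the chosen submatrix has bounded inverse, these equations express $\dot X'$ as a bounded linear function of $\dot X''$, and $\dot Y'$ as a bounded linear function of $\dot Y''$.

So the leaf through $(X_0,Y_0)$ is a graph with bounded slope over a product of balls of small constant radius in $X''$ and $Y''$. On this graph $X'$ does not depend on $Y''$, and $Y'$ does not depend on $X''$. It is thus a product $\mathcal M_X\times\mathcal M_Y$ of two Lipschitz graphs of dimension $d-\rho$.

Put

$$\tilde\psi(X,Y)=\psi(X,Y)-\psi(X,Y_0)-\psi(X_0,Y)+\psi(X_0,Y_0).$$

On the leaf, $\nabla_X\tilde\psi(X,Y)$ is the integral of $H\dot Y=0$ along a path from $Y_0$ to $Y$ in $\mathcal M_Y$, so it vanishes. Likewise $\nabla_Y\tilde\psi=0$, and hence $\tilde\psi=0$, on the leaf.

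Let $\mathcal X$ and $\mathcal Y$ be the nodes within $c_1\delta$ of $\mathcal M_X$ and $\mathcal M_Y$. On $\mathcal X\times\mathcal Y$ we have $|\lambda\tilde\psi|\le C\lambda c_1^2\delta^2=O(c_1^2)$. If $c_1$ and the radius of the balls are small, the argument of $G$ is also nearly constant there, because $|G|\ge c$. So (8) applies.

Since $\lambda\le C\nu$, we have $\nu\delta\ge c\sqrt\nu$, which is large. A ball of radius $c_1\delta$ therefore contains $\Omega((\nu\delta)^d)$ nodes. Each graph carries the centres of $\Omega(\delta^{\rho-d})$ disjoint such balls. Hence $|\mathcal X|,|\mathcal Y|=\Omega(\nu^d\delta^\rho)$, and $\|\mathbf K\|=\Omega(a(r))$. ∎

### D.2 Hypersurfaces

Let $r\le r_*$ and $\delta=c_1r(1+\omega r)^{-1/2}$. The definition of $r_*$ gives $(r/\omega)^{\mu/2}\ge r$, and also $r^\mu\ge r$. Hence $\tau(\delta)\ge l:=c\sqrt{c_1}\,r$, with $c$ independent of $c_1$.

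Take a segment of length $l$ within $\delta$ of $\Gamma$. Let $\mathcal X$ and $\mathcal Y$ be the nodes within $2\delta$ of its two end pieces of length $c_2l$. Let $v$ be its unit direction, pointing from $\mathcal Y$ to $\mathcal X$. We have $\delta/l=O(\sqrt{c_1})$, and on $\mathcal X\times\mathcal Y$,

$$\omega\big(\|x-y\|-v\cdot(x-y)\big)=O(\omega\delta^2/l)=O(c_1^{3/2}).$$

The function $G$ varies there by $O(c_2+\sqrt{c_1})$. For small $c_1$ and $c_2$, inequality (8) therefore applies once the factors $e^{i\omega v\cdot x}$ and $e^{-i\omega v\cdot y}$ are removed.

With $c_1,c_2$ now fixed, $n\delta=\Omega(\sqrt{nr})$ is large. A ball of radius $\delta$ centred on $\Gamma$ thus contains $\Omega((n\delta)^d)$ nodes. Each end piece has $\Omega(r/\delta)$ disjoint such balls inside its $2\delta$-neighbourhood. So

$$|\mathcal X|,|\mathcal Y|=\Omega\big(Nr^d(1+\omega r)^{-(d-1)/2}\big),$$

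and (8) gives $\|\mathbf K\|=\Omega(b(r))$. ∎
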